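\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Ldim}{\mathrm{Ldim}}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Question}[Theorem]{Question}
\numberwithin{equation}{section}

\begin{document}
\title{What can be learned from a sketch -- privacy and the dual VC dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In compressive learning, the learner sees only the exact averages of $m$ random
features of the data. We show that a problem with a bounded loss can be solved in
this way if and only if it can be solved under pure differential privacy. For a
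finite class $H$ of classifiers and a fixed accuracy, the optimal $m$ is the dual
VC dimension of $H$, up to powers of $\log|H|$. For halfspaces in dimension $n$
with $b$-bit coordinates it is of order $n^2b$. The lower bounds allow unbounded
features, infinite precision and improper learners.
\end{abstract}

\section{Introduction}

A \emph{sketch} of a distribution $P$ is a vector of generalized moments,
$P\Phi=\int\Phi\,dP\in\R^m$, where the feature map $\Phi$ is drawn before any
data is seen. A sketch is computed in one pass, sketches of different data sets
can be merged, and an example can be deleted by subtraction. In the compressive
learning framework of Gribonval, Blanchard, Keriven and Traonmilin \cite{GBKT1},
the data is then discarded, and a nearly optimal hypothesis has to be found from
the sketch alone.

To formulate this, let $Z$ be a countable set of examples and identify each
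hypothesis with its loss function. A \emph{learning problem} consists of a set
$\cA\subset[0,1]^Z$ of permitted outputs, closed in the product topology, and a
nonempty benchmark class $H\subset\cA$. The excess risk of $g\in\cA$ is
$$
\cE_P(g)=Pg-\inf_{h\in H}Ph .
$$
Throughout, $P$ ranges over the finitely supported probability measures on $Z$.
Lower bounds extend to uncountable spaces by restriction.

\begin{Definition}\label{def:learner}
A compressive learner of size $m\ge1$ consists of a random seed $\omega$, a map
$\Phi_\omega:Z\to\R^m$ and a decoder $\Delta_\omega:\R^m\to\cA$, both jointly
measurable. It has accuracy $\eps$ if for every $P$,
$$
\Pr\nolimits_\omega\bigl(\cE_P(\Delta_\omega(P\Phi_\omega))\le\eps\bigr)\ge 3/4 .
$$
Let $m(\eps)$ be the smallest size of such a learner, with $m(\eps)=\infty$ if
there is none.
\end{Definition}

Sketches have been constructed for PCA, clustering and gaussian mixtures
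\cite{GBKT1,GBKT2}. Sufficient conditions for other tasks appear in \cite{VG},
and a method for classification was proposed in \cite{SJ}. How far the framework
extends is a question that goes back to \cite{GBKT1}. Its distribution-free form
is the following.

\begin{Question}\label{qu:main}
For which learning problems is $m(\eps)$ finite for every $\eps>0$, and which
feature of the class determines its value?
\end{Question}

The difficulty lies in the lower bound, because the entries of a sketch are exact
real numbers. When moments are known only up to a tolerance, or are made locally
private, non-interactive learning is governed by margins and factorization norms
\cite{DF,ENP}. Those bounds do not hold for exact moments. Parities on $n$ bits
are exponentially hard for statistical queries \cite{Kearns}, yet they have
sketches of size $O(n^2)$. One may also try to round a linear sketch and invoke
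communication complexity, as in \cite{DIPW}. This loses a factor of $\log|Z|$,
which for thresholds or for coordinate functions is the entire answer.

For exact random measurements, the closest result we know is that of Kunsch,
Novak and Wnuk \cite{KNW}: recovering a vector of the unit ball of $\ell_1^n$ in
the $\ell_\infty$ norm requires $c\sqrt{\log n}$ non-adaptive measurements.
Learning can be much easier than recovery, however. The indicators of single
points of $\{1,\dots,n\}$ can be learned from a sketch whose size does not depend
on $n$ (see Section \ref{sec:remarks}).

The parameter that answers the first half of Question \ref{qu:main} comes from
the theory of privacy.

\begin{Definition}
Set
$$
\rho(\eps)=\inf_\nu\sup_P\ \log\frac1{\nu\{g:\cE_P(g)\le\eps\}},
$$
where $\nu$ ranges over the probability measures on $\cA$.

A problem is privately learnable if, for every $\eps>0$, there is a procedure
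that takes a fixed number of independent examples and has two properties. For
every $P$, its excess risk is at most $\eps$ with probability at least $3/4$.
Changing one example changes the probability of any set of outputs by a factor of
at most $e$.
\end{Definition}

The parameter $\rho$ is a version of the representation dimension of Beimel,
Nissim and Stemmer \cite{BNS}, who showed that it characterizes learning under
pure differential privacy. Adding noise makes a sketch private if the features are
bounded and the decoder is stable \cite{Chatalic}. Our first result is that
sketching implies privacy without either assumption.

\begin{Theorem}\label{thm:private}
For every learning problem and $0<\eps\le1/3$,
$$
\frac{\rho(3\eps)-1}{2\log(1/\eps)}\ \le\ m(\eps)\ \le\ \lceil2e^{\rho(\eps)}\rceil .
$$
Consequently, $m(\eps)<\infty$ for every $\eps>0$ if and only if the problem is
privately learnable.
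\end{Theorem}

Both sides are essentially attained, so a second parameter is needed to determine
the size. We identify it for binary classification. Here $Z=X\times\{-1,1\}$, the
class is $H\subset\{-1,1\}^X$ with $|H|\ge2$, the loss is the $0$--$1$ loss, and
the learner may output \emph{any} function in $\{-1,1\}^X$.

\begin{Definition}
Let $d$ be the VC dimension of $H$. The dual VC dimension $d^*$ is the largest
$k$ for which there are $h_1,\dots,h_k\in H$ such that
$x\mapsto(h_1(x),\dots,h_k(x))$ maps $X$ onto $\{-1,1\}^k$.

The Littlestone dimension $\Ldim(H)$ is the largest depth of a complete binary
tree, with a point of $X$ at each inner node and the labels $\pm1$ on its two
outgoing edges, in which every branch agrees with some $h\in H$.

Let $X_H$ be obtained from $X$ by identifying points that no $h\in H$ separates.
\end{Definition}

\begin{Theorem}\label{thm:size}
There are absolute constants $c,C>0$ such that for every classification problem
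and $0<\eps\le1/10$,
$$
c\left(\Ldim(H)+\frac{d^*}{\log^5(2+d^*)}\right)\ \le\ m(\eps)\ \le\
\frac{Cd}{\eps^4}\log\frac{|X_H|}{\eps}.
$$
\end{Theorem}

The upper estimate combines known sampling techniques. The new part is the lower
estimate, which shows that those techniques are nearly optimal.

\begin{Corollary}\label{cor:main}
Fix $0<\eps\le1/10$.
\begin{description}
\item{1.} For every finite class $H$,
$$
\frac{c\,d^*}{\log^5(2|H|)}\le m(\eps)\le C(\eps)(1+d^*)\log^2(2|H|).
$$
\item{2.} For the halfspaces on $\{0,\dots,2^b-1\}^n$, one has
$cn^2b\le m(\eps)\le C(\eps)n^2b$.
\item{3.} For the thresholds on $\mathbb N$, and hence for the halfspaces on
$\R^n$, one has $m(\eps)=\infty$.
\end{description}
\end{Corollary}

Thus, while the number of examples is governed by the VC dimension, the size of
the sketch is governed by the dual VC dimension, which can be exponentially
larger. For instance, competing with the best of $N$ boolean attributes takes
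$O(\log N)$ examples, but $cN/\log^5N$ moments.

\subsection{The idea of the proof of the lower bound}

A real number can carry any amount of information, so the data has to be perturbed
in a way that limits this amount. The perturbation may not depend on $\Phi$, and
it must work at whatever scales $\Phi$ uses. We add independent copies of the data
with weights $\theta,\theta^2,\dots$. The sketch then has a self-similar law, and
it carries at most $m\log(1/\theta)$ units of information about the original data.
This gives Theorem \ref{thm:private} and the term $\Ldim(H)$.

For the term involving $d^*$, take many independent points of $\{-1,1\}^N$ that
all have the same sign in coordinate $i$. We wish to hide that sign. The sign of a
\emph{single} point is hidden for most $i$ when $m\ll N$, but an improper learner
can fit a few points without learning anything. We therefore pass from one point
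to many through a hierarchy of clusters, each made of two clusters of half the
size. Half of a large cluster has the same law as a small cluster, and we show
that the two can exchange their $i$-th signs unnoticed. A sign introduced at the
top of the hierarchy then travels down to the independent points in $O(\log N)$
exchanges.

\section{Preliminaries}

The letters $c,C,C_1$ denote positive absolute constants, and logarithms are
natural unless indicated. The total mass of a finite measure $\mu$ is $|\mu|$, and
$\mu\Psi=\int\Psi\,d\mu$. Mutual information is denoted by $I$. For its standard
properties see \cite{PW}.

\begin{Lemma}\label{lem:info}
Let $\xi,\xi_1,\xi_2,\dots$ be independent copies of a square integrable random
vector in $\R^m$, and let $0<\theta<1$. Then
$$
I\Bigl(\xi\,;\ \xi+\sum_{j\ge1}\theta^j\xi_j\Bigr)\le m\log(1/\theta).
$$
\end{Lemma}

\begin{proof}
Put $S=\xi+\sum_{j\ge1}\theta^j\xi_j$. The vector $S-\xi$ is independent of $\xi$
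and has the law of $\theta S$. Let $G$ be an independent standard gaussian vector,
let $\delta>0$, and write $\mathsf h$ for differential entropy. All the entropies
below are finite, and
\begin{align*}
I(\xi;S+\delta G)&=\mathsf h(S+\delta G)-\mathsf h(\theta S+\delta G)\\
&=\mathsf h(S+\delta G)-\mathsf h\bigl(S+(\delta/\theta)G\bigr)+m\log(1/\theta)
\le m\log(1/\theta),
\end{align*}
because adding independent noise does not decrease entropy. Let $\delta\to0$ and
use the lower semicontinuity of mutual information under weak convergence.
\end{proof}

The lemma is close to the formula of Feng and Hu \cite{FH} for the dimension of a
self-similar measure. Superposing independent instances with geometric weights is
also the device behind the lower bound in \cite{DIPW}.

\begin{Definition}
Let $\mu$ be a random measure on a finite set, with $\E|\mu|^2<\infty$. A
$\theta$-mask for $\mu$ is $W=\sum_{j\ge1}\theta^j\mu_j$, where the $\mu_j$ have
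the law of $\mu$ and are independent of each other and of all other random
variables.
\end{Definition}

Clearly $\E|W|=\frac\theta{1-\theta}\E|\mu|$. If $\mu$ is a function of a random
variable $U$, then by Lemma \ref{lem:info}, for every fixed map $\Psi$ with values
in $\R^m$,
\begin{equation}\label{eq:mask}
I\bigl(U;(\mu+W)\Psi\bigr)\le m\log(1/\theta).
\end{equation}
The same mask serves every $\Psi$, and this is what lets us treat random feature
maps.

We also use two known results. The first is the guarantee of CountSketch.

\begin{Theorem}[\cite{CCF}]\label{thm:cs}
For all integers $n,B\ge1$ there are a random linear map from $\R^n$ to a space of
dimension at most $CB\log(2n)$ and a decoder such that, for every $v\in\R^n$, with
probability at least $39/40$ the decoded vector satisfies
$$
\|\hat v-v\|_\infty\le B^{-1/2}\min_{|S|\le B}\Bigl(\sum_{t\notin S}v_t^2\Bigr)^{1/2}.
$$
\end{Theorem}

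\begin{Theorem}[\cite{XR}]\label{thm:gen}
Let $u_1,\dots,u_n$ be independent with law $\pi$, and let $f$ be a random element
of a finite set of $[-1,1]$-valued functions. Then
$$
\E\sum_{l=1}^n\bigl(f(u_l)-\pi f\bigr)\le\sqrt{2n\,I\bigl((u_l)_{l\le n};f\bigr)} .
$$
\end{Theorem}

\section{The upper bound}

\begin{proof}[Proof of the upper estimate in Theorem \ref{thm:private}]
Assume that $\rho(\eps)<\infty$. Choose $\nu$ that gives mass at least
$0.9e^{-\rho(\eps)}$ to each of the sets $\{g:\cE_P(g)\le\eps\}$. Draw
$\lceil2e^{\rho(\eps)}\rceil$ independent functions from $\nu$ and use them as the
features. The sketch lists their risks, and the decoder selects the smallest. It
fails with probability at most $e^{-1.8}<1/4$.
\end{proof}

For Theorem \ref{thm:size}, we extract an approximate random sample from the
sketch. Sampling was used in this way for geometric data streams in \cite{FIS}.
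The random rescaling below is taken from \cite{AKO,JST}.

\begin{proof}[Proof of the upper estimate in Theorem \ref{thm:size}]
We may assume that $X=X_H$ and that this set is finite. Let $\ell_h$ be the loss
of $h$, and set $K=\lceil C_1d/\eps^2\rceil$ and $\delta=\eps/320$. For
$t=(z,k)\in Z\times\{1,\dots,K\}$, write $z_t=z$ and let
$$
v_t=P(z_t)/U_t,
$$
where the $U_t$ are independent and uniform on $(0,1)$. Given the $U_t$, the
vector $v$ is linear in $P$. Apply Theorem \ref{thm:cs} to $v$ with
$B=\lceil80K/\delta^2\rceil$. Since $d\le|X|$, this is a sketch of the required
size.

The set $S=\{t:v_t\ge2\}$ contains each $t$ independently, with probability
$P(z_t)/2$. Hence
$$
\E|S|=\frac K2,\qquad
\E\sum_{t\notin S}v_t^2\le\sum_t2P(z_t)=2K,
$$
and
$$
\E\bigl|\{t:|v_t-2|\le\delta\}\bigr|
=K\Bigl(\frac1{2-\delta}-\frac1{2+\delta}\Bigr)\le K\delta .
$$
The Rademacher sums of a class of VC dimension $d$ on $n$ points have expected
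supremum at most $C\sqrt{dn}$ \cite{vdVW}. By symmetrization,
$$
\E\sup_{h\in H}\Bigl|\frac2K\sum_{t\in S}\ell_h(z_t)-P\ell_h\Bigr|
\le C\sqrt{d/K}\le\frac{\eps}{160}
$$
for a suitable $C_1$.

With probability at least $7/8$, each of these four random quantities is at most
$40$ times the bound on its mean, and the conclusion of Theorem \ref{thm:cs}
holds. On that event $\|\hat v-v\|_\infty\le\delta$, so
$\hat S=\{t:\hat v_t\ge2\}$ differs from $S$ in at most $40K\delta$ elements.
Therefore $\frac2K\sum_{t\in\hat S}\ell_h(z_t)$ is within
$\eps/4+80\delta=\eps/2$ of $P\ell_h$ for every $h\in H$. Its minimizer has excess
risk at most $\eps$.
\end{proof}

\section{The lower bound}

\subsection{Privacy and the Littlestone dimension}

\begin{proof}[Completion of the proof of Theorem \ref{thm:private}]
Consider a learner of size $m$ and accuracy $\eps$. Fix distributions
$P_1,\dots,P_n$, and let $P$ be selected among them according to an arbitrary
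prior. Let $W$ be an $\eps$-mask for $P$, and put $\tilde P=(1-\eps)(P+W)$. This
is a finitely supported probability measure of the form $(1-\eps)P+\eps P'$, so
$$
\cE_P(g)\le\cE_{\tilde P}(g)+2\eps\qquad\text{for every }g\in\cA .
$$
By Fubini's theorem there is a value of the seed for which the output $g$ on
$\tilde P$ satisfies $\cE_P(g)\le3\eps$ with probability at least $3/4$. Fix that
value. By \eqref{eq:mask}, $I(P;g)\le m\log(1/\eps)$.

Let $q$ be the probability that $\cE_P(g')\le3\eps$, where $g'$ is a copy of $g$
that is independent of $P$. The data processing inequality gives
$I(P;g)\ge\frac34\log(1/q)-\log2$. Hence
$$
q\ge q_0:=\exp\bigl(-2m\log(1/\eps)-1\bigr).
$$
Thus, against every prior on $P_1,\dots,P_n$, some hypothesis has excess risk at
most $3\eps$ with probability at least $q_0$. There are at most $2^n$ patterns of
success, so the minimax theorem for finite games applies. It yields $\nu$ with
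$\nu\{g:\cE_{P_l}(g)\le3\eps\}\ge q_0$ for all $l\le n$.

For each $P$ the set $\{g:\cE_P(g)\le3\eps\}$ is closed in the compact metrizable
space $\cA$. The probability measures that give it mass at least $q_0$ therefore
form a weakly compact set. We have shown that any finitely many of these sets
intersect, so they all do. It follows that $\rho(3\eps)\le2m\log(1/\eps)+1$.

It remains to recall from \cite{BNS} why private learnability is equivalent to the
finiteness of $\rho$. Given a private procedure with accuracy $\eps$ that uses $n$
examples, let $\nu$ be the law of its output on one fixed sample. Changing the
examples one at a time shows that $\nu\{g:\cE_P(g)\le\eps\}\ge\frac34e^{-n}$.
Conversely, a list of $\lceil4e^{\rho(\eps)}\rceil$ hypotheses drawn from a nearly
optimal $\nu$ contains one with excess risk at most $\eps$, with probability at
least $7/8$. From $C(\rho(\eps)+1)/\eps^2$ examples, the exponential mechanism
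privately selects a member whose risk is within $\eps$ of the best in the list,
with probability at least $7/8$ \cite{KLNRS}.
\end{proof}

The first term in Theorem \ref{thm:size} now follows from the relation between
privacy and the Littlestone dimension found by Feldman and Xiao \cite{FX}. Take a
tree of depth $D$ as in the definition of $\Ldim(H)$. Choose a branch uniformly at
random, and let $P$ be uniform on its $D$ labelled examples. Some $h\in H$ has
risk zero. The number of mistakes of any fixed $g$ along the branch is binomial
with parameters $D$ and $1/2$. By Hoeffding's inequality, $\cE_P(g)\le3/10$ with
probability at most $e^{-0.08D}$. Hence $\rho(3/10)\ge0.08D$, and since
$m(\eps)\ge m(1/10)\ge1$,
\begin{equation}\label{eq:ldim}
m(\eps)\ge c\,\Ldim(H)\qquad\text{for }\eps\le1/10 .
\end{equation}

\subsection{The dual VC dimension}

The following result and \eqref{eq:ldim} complete the proof of Theorem
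\ref{thm:size}. Bounded values of $d^*$ are covered by $m\ge1$.

\begin{Theorem}\label{thm:dual}
If $N$ is larger than an absolute constant and $d^*\ge2N$, then every compressive
learner with accuracy $1/10$ has size $m\ge cN/\log^5N$.
\end{Theorem}

Set $M=m+1$. We may assume that $M\le N$.

\medskip
\noindent\textbf{Reduction to the cube.}
There are $h_1,\dots,h_{2N}\in H$ and points $x_u$, indexed by $u\in\{-1,1\}^N$,
such that $h_j(x_u)=u_j$ and $h_{N+j}(x_u)=-u_j$. Given a nonzero finite measure
$\mu$ on the cube, let $P_\mu$ be the law of $(x_{yu},y)$, where $u$ has law
$\mu/|\mu|$ and $y$ is an independent uniform sign. The risk of a classifier $g$
under $P_\mu$ is
$$
\frac12\Bigl(1-\frac{\mu f}{|\mu|}\Bigr),\qquad\text{where }\
f(u)=\frac{g(x_u)-g(x_{-u})}2 .
$$
The function $f$ is odd and takes values in $\{-1,0,1\}$. The sketch of $P_\mu$ is
determined by $\mu\Psi$, where
$$
\Psi(u)=\Bigl(1,\ \tfrac12\Phi_\omega(x_u,1)+\tfrac12\Phi_\omega(x_{-u},-1)\Bigr)\in\R^M .
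$$
So the learner computes an odd function $f$ from $\mu\Psi$. With probability at
least $3/4$ it satisfies $\mu f\ge\max_j|\int u_j\,d\mu|-|\mu|/5$, and it always
satisfies $\mu f\ge-|\mu|$. Therefore
\begin{equation}\label{eq:guarantee}
\E_\omega\,\mu f\ge\frac34\max_{j\le N}\Bigl|\int u_j\,d\mu\Bigr|-\frac25|\mu| .
\end{equation}

\medskip
\noindent\textbf{The random measure.}
Put $L=\lceil2\log_2N\rceil$ and $Q=200L$. Give the coordinates $j\le N$
independent \emph{levels} $\lambda(j)$, uniform on $\{0,\dots,L-1\}$.

Given $\lambda$, a \emph{cluster of height $a$} is a family of $2^a$ points of the
cube, indexed by the leaves of a complete binary tree of height $a$. Leaves have
height $0$. Independently for each $j$, draw independent uniform signs at the
nodes of height $\min\{\lambda(j),a\}$. The $j$-th coordinate of a leaf is the
sign drawn at its ancestor of that height.

The coordinates with $\lambda(j)\ge a$ are constant on a cluster of height $a$.
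Call the values of those with $\lambda(j)>a$ the \emph{stem} of the cluster. Three
facts follow from the construction.
\begin{description}
\item{$\bullet$} A cluster of height $0$ is a uniform point of the cube, whatever
$\lambda$ is.
\item{$\bullet$} The left and right halves of a cluster of height $a+1$ are
clusters of height $a$. They have the same stem, and they are independent given
$\lambda$ and that stem.
\item{$\bullet$} Given $\lambda$ and the stem of a cluster of height $a$, its
coordinates of level $a$ are independent uniform signs.
\end{description}

A \emph{forest of height $a$} consists of a Poisson number, with mean $N2^{-a}$,
of independent clusters of height $a$. We identify clusters and forests with the
counting measures of their points, so each forest has expected mass $N$.

Take forests $F_1,\dots,F_L$ of heights $1,\dots,L$, and forests
$F_{0,1},\dots,F_{0,Q}$ of height $0$. They share the same $\lambda$ and are
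independent given $\lambda$. Divide each forest into two \emph{parts} by tossing a
fair coin for each cluster. Given $\lambda$, the two parts of a forest of height
$a$ are independent, and each has a Poisson number of clusters with mean
$N2^{-a-1}$.

For $0\le a<L$, let $W_a$ be a $\frac12$-mask for a forest of height $a$. Each
copy in the mask has its own independent levels.

For a measure $F$ on the cube, an index $i$ and a sign $\sigma$, let
$F^{i,\sigma}$ be obtained by overwriting the $i$-th coordinate of every point
with $\sigma$. Set
$$
S_{i,\sigma}=\sum_{q=1}^QF_{0,q}^{i,\sigma}.
$$
For fixed $i$, let $W_i'$ be a $\frac1{101}$-mask for $S_{i,\sigma}$ with a
uniformly random $\sigma$. Finally, define
$$
\mu_{i,\sigma}=S_{i,\sigma}+R_i,\qquad
R_i=\sum_{a=1}^LF_a^{i,+}+\sum_{a=0}^{L-1}W_a+W_i' .
$$
Then
\begin{equation}\label{eq:mass}
\E|S_{i,\sigma}|=QN,\qquad \E|R_i|=2LN+\frac{QN}{100}=\frac{QN}{50}.
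\end{equation}

For a fixed $\Psi$, let $\tau(\Psi)$ be the total variation distance between the
laws of $\mu_{i,+}\Psi$ and $\mu_{i,-}\Psi$, averaged over $i\le N$. We estimate
it from both sides.

\begin{Lemma}\label{lem:visible}
The map $\Psi$ obtained from the learner satisfies $\E_\omega\tau(\Psi)\ge1/5$.
\end{Lemma}

\begin{proof}
Choose $i$ and $\sigma$ uniformly, and let $f$ be the output on $\mu_{i,\sigma}$.
Write $S=S_{i,\sigma}$ and $R=R_i$. We have
$|\int u_i\,d\mu_{i,\sigma}|\ge|S|-|R|$ and $Sf\ge\mu_{i,\sigma}f-|R|$. By
\eqref{eq:guarantee} and \eqref{eq:mass},
$$
\E\,Sf\ge0.35\,\E|S|-2.15\,\E|R|\ge0.3\,QN .
$$

Given $i$, $\sigma$ and $n=|S|$, the points of $S$ are independent and uniform on
$\{u:u_i=\sigma\}$. Since $f$ is odd, its mean on that set is $\sigma\hat f(i)$,
where $\hat f(i)=2^{-N}\sum_uf(u)u_i$.

For fixed $\omega$ and $i$, the output is a function of $(S+W_i')\Psi$ and of
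$R-W_i'$. The latter is independent of $\sigma$, $W_i'$ and the points of $S$. By
\eqref{eq:mask} and the chain rule, the mutual information between those points
and $f$, conditioned on $(\omega,i,\sigma,n)$, is at most $M\log101$. Theorem
\ref{thm:gen} and the Cauchy--Schwarz inequality give
$$
\E\bigl(Sf-n\sigma\hat f(i)\bigr)\le\sqrt{2QNM\log101}.
$$
Also $\E|n-QN|\le\sqrt{QN}$. Since $M\le N$, and $Q\ge2000$ for large $N$,
$$
\E\,\sigma\hat f(i)\ge0.3-\sqrt{\frac{2\log101}Q}-\frac1{\sqrt{QN}}\ge\frac15 .
$$
For fixed $\omega$ and $i$, the number $\hat f(i)\in[-1,1]$ is a function of
$\mu_{i,\sigma}\Psi$. The left side is therefore at most $\E_\omega\tau(\Psi)$.
\end{proof}

The estimate in the other direction rests on an exchange lemma. Fix $0\le a<L$.
Let $A$ consist of the left halves of all the clusters of $F_{a+1}$, or else of
all their right halves. Let $B$ be one part of $F_a$ or, when $a=0$, one part of
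some $F_{0,q}$. Let $R_i'$ be the sum of all the remaining pieces of the forests
and of the masks $W_0,\dots,W_{L-1},W_i'$. Here the remaining pieces are the
opposite halves, the other part, and the other forests. In each of them the $i$-th
coordinate is overwritten with an arbitrary fixed sign.

\begin{Lemma}\label{lem:exchange}
For every $\Psi$ with values in $\R^M$, the total variation distance between the
laws of
$$
(A^{i,+}+B^{i,-}+R_i')\Psi\qquad\text{and}\qquad(A^{i,-}+B^{i,+}+R_i')\Psi,
$$
averaged over $i\le N$, is at most $2\sqrt{LM/N}$.
\end{Lemma}

\begin{proof}
Given $\lambda$, the families $A$ and $B$ are independent Poisson families of
clusters of height $a$, with the same intensity. List all their clusters in a
random order as $T_1,\dots,T_n$. Put $s_l=1$ if $T_l$ belongs to $A$, and $s_l=-1$
otherwise. Then $T_1,\dots,T_n$ form a forest of height $a$. Given
$(\lambda,n,T_1,\dots,T_n)$, the vector $s$ is uniform on $\{-1,1\}^n$.

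Let $D$ consist of $\lambda$, $n$ and the stems of $T_1,\dots,T_n$. With no
coordinate overwritten, set
$$
Y=\Bigl(\sum_{l=1}^nT_l+W_a\Bigr)\Psi .
$$
For each $j$ with $\lambda(j)=a$, let $c_j\in\{-1,1\}^n$ list the $j$-th
coordinates of the $n$ clusters. Given $D$, these vectors are independent and
uniform. So for every value of $D$, the sum of their mutual informations with $Y$
is at most their joint mutual information with $Y$. By the chain rule and
\eqref{eq:mask}, the average of the latter over $D$ is at most $M\log2$.

Let $I_i$ be the value of $I(c_i;Y\mid D)$ under the conditioning $\lambda(i)=a$.
That event has probability $1/L$, and therefore
\begin{equation}\label{eq:direct}
\sum_{i=1}^NI_i\le LM\log2 .
\end{equation}

Now fix $i$. In the two measures being compared, the $i$-th coordinate has been
overwritten in every forest, and the masks are independent of $\lambda$. Their
laws are thus unchanged if we condition on $\lambda(i)=a$, and we do so.

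Let $Y^\pm$ be defined as $Y$, but with $c_i$ replaced by $\pm s$. That is,
$$
Y^\pm=(A^{i,\pm}+B^{i,\mp}+W_a)\Psi .
$$
Given $D$, both $s$ and $c_i$ are uniform and independent of $W_a$ and of the
other coordinates of the clusters. Hence $(D,s,Y^+)$ has the law of $(D,c_i,Y)$,
and $(D,s,Y^-)$ has the law of $(D,-c_i,Y)$.

By Pinsker's inequality, each of these two laws is within $\sqrt{I_i/2}$ of the
law of $(D,c',Y)$, where $c'$ is a fresh uniform vector in $\{-1,1\}^n$. So the
laws of $(D,s,Y^+)$ and $(D,s,Y^-)$ are within $\sqrt{2I_i}$ of each other.

It remains to add $(R_i'-W_a)\Psi$. Given $\lambda$, the only piece of $R_i'-W_a$
that depends on $A$, $B$ or $W_a$ consists of the halves opposite to those in $A$.
It depends on them only through the stems of the clusters of $A$, which are
determined by $(D,s)$. Thus $R_i'-W_a$ is independent of $(Y^+,Y^-)$ given
$(D,s)$. Adding its sketch applies the same Markov kernel to both triples, and
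cannot increase the distance. The claim follows from \eqref{eq:direct} and the
concavity of the square root.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dual}]
We transform $\mu_{i,+}$ into $\mu_{i,-}$ by changing the signs with which the
pieces are overwritten. Initially all the signs are positive. For $q=1,\dots,Q$ in
turn, write $F_0=F_{0,q}$ and proceed as follows.

First make the sign of $F_L$ negative. This forest is nonempty with probability at
most $N2^{-L}\le1/N$, so the law of the sketch changes by at most $1/N$.

Next let $a=L-1,\dots,0$. At the start of step $a$, the sign of $F_{a+1}$ is
negative and that of $F_a$ is positive. Exchange the signs of the left halves in
$F_{a+1}$ and of the first part of $F_a$. Then do the same for the right halves
and the second part. Now $F_{a+1}$ is positive and $F_a$ is negative.

After these $2L$ exchanges, $F_{0,q}$ is negative and $F_1,\dots,F_L$ are positive
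again. After all $Q$ rounds we have reached $\mu_{i,-}$. By Lemma
\ref{lem:exchange} and the triangle inequality, for every $\Psi$,
$$
\tau(\Psi)\le Q\Bigl(\frac1N+4L\sqrt{\frac{LM}N}\Bigr)
=\frac{200L}N+800\sqrt{\frac{L^5M}N}.
$$
For large $N$ the first term is at most $1/10$. Lemma \ref{lem:visible} then gives
$M\ge cN/L^5$, and $m\ge M/2$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:main}]
For the first part, $d\le\log_2|H|$ and $d^*\le|H|$. The Sauer--Shelah lemma,
applied to the dual class, gives $|X_H|\le(|H|+1)^{d^*}$. Now apply Theorem
\ref{thm:size}.

For the second part, $d\le n+1$ and $|X|=2^{nb}$, which gives the upper estimate.
The Littlestone dimension is at least $b(1+\binom n2)$, by the following argument
(see \cite{MT}). For $n=1$, binary search gives a tree of depth $b$. For $n>1$,
place the tree for dimension $n-1$ in the layer $x_n=0$. Each branch is realized
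by a halfspace whose linear form may be taken to be injective on that layer.
Varying the coefficient of $x_n$ leaves the layer $x_n=0$ unchanged, and realizes
every threshold of the induced order on the $2^{b(n-1)}$ points of the layer
$x_n=1$. Every branch can therefore be continued by a tree of depth $b(n-1)$.

The third part follows from the case $n=1$ by letting $b\to\infty$.
\end{proof}

\section{Some remarks}\label{sec:remarks}

Three examples indicate the range of Theorem \ref{thm:private}. For thresholds on
$2^b$ points, $\rho(3/10)$ and $m(1/10)$ are both of order $b$, so the lower
estimate is attained. For the functions $\pm u_j$ on $\{-1,1\}^N$, one has
$\rho(\eps)\le\log(2N)$ and $m(1/10)\ge cN/\log^5N$, so the upper estimate is
attained up to logarithmic factors.

The third example is the infinite class of indicators of single points of
$\mathbb N$. Following \cite{BNS}, let $g$ be positive at each point independently
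with probability $\eps/2$. With probability $\eps/2$ it is positive at the optimal
point. Conditionally on that, its other positive points have mass at most $\eps$
with probability at least $1/2$. Hence $\rho(\eps)\le\log(4/\eps)$ and
$m(\eps)\le\lceil8/\eps\rceil$.

The requirement that the learner succeed for every $P$ matters in two ways. If
only rational weights were allowed, a single feature with rationally independent
values would determine $P$, and the question would be empty. If only realizable
distributions were allowed, the answer would change. Indeed, suppose that the
negative examples are the integers $x\le t$, and let $\hat t$ be the logarithm to
base $1/\eps$ of the single moment $\E\,\mathbf 1_{\{y=-1\}}\eps^{-x}$. Then
$\lceil\hat t\rceil\le t$, and the negative examples above $\lceil\hat t\rceil$
have mass at most $\eps$. So one feature suffices for realizable thresholds, while
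no finite number suffices in general.

We have not determined the optimal logarithmic factors in the first part of
Corollary \ref{cor:main}, or the optimal dependence on $\eps$. The lower bounds do
not cover features that are chosen after looking at the data.

\subsection{The role of randomness}

The guarantees in \cite{GBKT1,GBKT2} come from a lower restricted isometry
property, under which a single draw of $\Phi$ serves all distributions. In
Definition \ref{def:learner} the exceptional seeds may depend on $P$. The
difference can be exponential.

Let $H=-H$ be a class on a finite set $X$, and suppose that one fixed map $\Phi$
of size $m$, with a fixed decoder, has accuracy $\eps$ for every $P$. Put
$\psi(x)=\Phi(x,1)-\Phi(x,-1)$, and let $\alpha\in\R^X$ satisfy $\|\alpha\|_1=1$
and $\sum_x\alpha(x)\psi(x)=0$. Give the example $(x,\mathrm{sign}\,\alpha(x))$
mass $|\alpha(x)|$. Reversing all the labels does not change the sketch, so the
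output has risk at least $1/2$ under one of the two distributions. Hence
$|\sum_x\alpha(x)h(x)|\le2\eps$ for every $h\in H$.

By duality, every $h\in H$ is uniformly within $2\eps$ of the span of the
coordinates of $\psi$. In other words, $m$ is at least the approximate rank of
$H$, a parameter studied in \cite{KS}. The parities on $n$ bits are orthonormal,
and each has a projection of squared norm at least $1-4\eps^2$ on that span. For
the parities and their negatives this gives $m\ge(1-4\eps^2)2^n$, whereas Theorem
\ref{thm:size} provides a random sketch of size $C(\eps)n^2$. An argument that is
uniform in $P$ therefore cannot yield the optimal size in general.

\end{document}
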